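# Kirsch's Indicator Under the Generalized Discrepancy Principle: Sharp Small-Noise Estimates Outside Planar Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract** In Kirsch's method for inverse scattering, a Tikhonov problem with a noisy operator is solved at every sampling point $z$, often with the parameter chosen by the generalized discrepancy principle (GDP). The reciprocal squared norm $W(z)$ of the solution is then plotted. We determine what this plot shows outside the scatterer as the noise tends to zero at a fixed wavenumber. The scatterer is a finite union of sound-soft Lipschitz obstacles in the plane, with connected exterior and no interior resonance. We prove that $W(z)$ lies between two constant multiples of $ne^{-2ng(z)}$, where $g$ is the exterior Green function of the Laplacian and $n$ is an explicit integer determined by the noise level, the wavenumber and the logarithmic capacity. The estimate holds on compact exterior sets without critical points of $g$, uniformly over all admissible perturbations. Thus the exterior level curves of $W$ are asymptotically electrostatic equipotentials. We also show that $g$ can be recovered from the GDP parameters alone.

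**Keywords** Generalized discrepancy principle · Tikhonov regularization · Noisy operator · Factorization method · Green function · Herglotz wave functions

## 1 Introduction

This paper concerns the family of ill-posed equations

$$Aw=r_z,\qquad A=(F^*F)^{1/4},\qquad r_z(\hat x)=\frac{e^{i\pi/4}}{\sqrt{8\pi k}}\,e^{-ik\hat x\cdot z},\tag{1}$$

where $z\in\mathbb R^2\cong\mathbb C$, $\Omega$ is the unit circle, and $F:L^2(\Omega)\to L^2(\Omega)$ is the far-field operator of a sound-soft scatterer $D$ at wavenumber $k>0$. We work under two assumptions.

**A1:** $D$ is the union of $p\ge1$ bounded Lipschitz domains $D_1,\dots,D_p$ with disjoint closures, the exterior $D^e=\mathbb C\setminus\overline D$ is connected, and $k^2$ is not a Dirichlet eigenvalue of $-\Delta$ in $D$.

**A2:** The data are a bounded operator $\widetilde A$ on $L^2(\Omega)$ and vectors $\widetilde r_z$ in the closure of its range, with

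$$\|\widetilde A-A\|\le\delta,\qquad \|\widetilde r_z-r_z\|\le\delta .$$

The perturbation of $r_z$ allows for discretization. A nonsingular matrix problem, read in a space of trigonometric polynomials, satisfies **A2** once $\delta$ also bounds the discretization errors.

Kirsch [11] showed that (1) is solvable exactly when $z\in D$. In computations one forms

$$w_{\lambda,z}=\operatorname*{argmin}_w\ \{\|\widetilde Aw-\widetilde r_z\|^2+\lambda^2\|w\|^2\}$$

and, following [8, 11], takes for $\lambda$ the root $\lambda_{\rm GDP}(z)$ of

$$\|\widetilde Aw_{\lambda,z}-\widetilde r_z\|=\delta\,\|w_{\lambda,z}\|.\tag{2}$$

If $w_z$ denotes the resulting solution, the image of the scatterer is the plot of

$$W(z)=1/\|w_z\|^2 .$$

Bazán [6] introduced a globally convergent fixed-point algorithm, GDP-FP, for discrepancy equations of this kind, and used it to image a kite on a $50\times50$ grid. At the grid points outside the kite, (1) has no solution, so the usual error bounds for GDP do not apply. Yet $W$ is positive there, and its level curves are part of the picture. Our goal is to identify these curves.

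Convergence of regularized sampling methods with noisy data is studied by Lechleiter [13] and by Arens and Lechleiter [1, 2]. Hanke [10] analyzes Tikhonov regularization for inconsistent right hand sides, with a view to calibrating linear sampling. The closest work is that of Pelekanos and Leem [15]. They give thresholds under which sublevel sets of a regularized indicator converge to the obstacle, and for a disk they locate the transition on the scale $\log\log(1/\alpha)/\log(1/\alpha)$, where $\alpha$ is the regularization parameter. We know of no earlier result that gives the exact order of the indicator at exterior points for a general shape, even with an exact operator.

Let $g$ be the Green function of $D^e$ with pole at infinity, extended by zero to $\overline D$, and let $c$ be the logarithmic capacity of $\overline D$. Put

$$s_m=\sqrt m\,\frac{(kc/2)^m}{m!},\qquad n=n(\delta)=\max\{m\ge1:\ s_m\ge\delta\}.\tag{3}$$

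By Stirling's formula, $n\sim\log(1/\delta)/\log\log(1/\delta)$ as $\delta\to0$. We prove under **A1**–**A2** that, for small $\delta$,

$$C^{-1}\,n\,e^{-2ng(z)}\le W(z)\le C\,n\,e^{-2ng(z)}\tag{4}$$

on every compact subset of $D^e$ on which $\nabla g\neq0$. This last condition removes at most $p-1$ points, and none for a single obstacle. The constant $C$ does not depend on $\delta$ or on the perturbations.

We also show that an integral of the GDP parameters over the assumed noise level recovers $g$. This gives a rigorous counterpart to the numerical observation, which to our knowledge goes back to [8], that the parameter itself outlines the scatterer.

Several ideas in the proof are borrowed. The model for (4) is the Bernstein–Walsh theory of polynomial growth [16], and our treatment of several components follows Widom [18]. The passage from holomorphic functions to solutions of the Helmholtz equation uses Bukhgeim's device of placing an oscillating factor between two Cauchy transforms [7]. Noise-dependent degrees similar to (3) occur in the stable extrapolation of entire functions [5].

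Section 2 reduces GDP to an extremal problem for Herglotz wave functions. Section 3 introduces the integral equations used to solve it. Section 4 contains the upper and lower bounds and the main results. Two explicit examples are given in Sect. 5, and conclusions in Sect. 6.

## 2 Preliminaries

Throughout, $C$ denotes a positive constant that depends only on $D$, $k$ and the sets of sampling points under consideration. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$.

The Herglotz wave function with density $h\in L^2(\Omega)$ is

$$v_h(z)=\int_\Omega e^{ikz\cdot d}h(d)\,ds(d)=\sum_{l\in\mathbb Z}\alpha_lJ_l(kr)e^{il\theta},\qquad \sum_l|\alpha_l|^2=2\pi\|h\|^2,\tag{5}$$

where $z=re^{i\theta}$. With $\partial=\partial/\partial z$, $\bar\partial=\partial/\partial\bar z$ and $\kappa=k^2/4$, it satisfies $\partial\bar\partial v_h=-\kappa v_h$. Conjugation and translation of $v_h$ preserve the norm of the density, while $\partial$ and $\bar\partial$ multiply it by $k/2$. We shall use the bound $|J_l(x)|\le(x/2)^{|l|}/|l|!$ for $x\ge0$, and the identities

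$$\partial\big(J_l(kr)e^{il\theta}\big)=\tfrac k2J_{l-1}(kr)e^{i(l-1)\theta},\qquad \bar\partial\big(J_l(kr)e^{il\theta}\big)=-\tfrac k2J_{l+1}(kr)e^{i(l+1)\theta}.\tag{6}$$

Define $\mathcal H:L^2(\Omega)\to H^{1/2}(\partial D)$ by $\mathcal Hh=v_h|_{\partial D}$. Kirsch's range identity states that, under **A1**, the operators $A$ and $\mathcal H^*$ have the same range; see [11], [12, Chap. 1] and [2]. The properties of the single-layer operator on which it rests hold for Lipschitz boundaries [14]. By Douglas' lemma [9], equality of the ranges means that $\|Ah\|\asymp\|\mathcal Hh\|$. Since the interior Dirichlet problem is well posed, it follows that

$$\|Ah\|\asymp\|v_h\|_{H^1(D)},\qquad h\in L^2(\Omega).\tag{7}$$

No other property of $F$ will be needed.

The first lemma says that the norm of the GDP solution is itself a norm of the right hand side. This is the dual form of the classical equivalence between GDP and constrained norm minimization [17]. For $t>0$, define

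$$N_t(r)=\sup_{h\ne0}\frac{|\langle r,h\rangle|}{\|\widetilde A^*h\|+t\|h\|}.$$

**Lemma 2.1** *Let $r\neq0$ lie in the closure of the range of $\widetilde A$, and let $w_\lambda$ be the Tikhonov solution for $\widetilde A$ and $r$. For every $t>0$, the equation $\|\widetilde Aw_\lambda-r\|=t\|w_\lambda\|$ has a unique root $\lambda(t)>0$, and $\|w_{\lambda(t)}\|=N_t(r)$. Moreover,*

$$-\frac{d}{dt}\log N_t(r)=\frac{t}{t^2+\lambda(t)^2},\qquad N_{\tau}(r)\ge\frac{N_t(r)}{1+t\tau/\lambda(t)^2}\quad(\tau>0).\tag{8}$$

*Proof* Let $\nu$ be the spectral measure of $\widetilde A\widetilde A^*$ associated with $r$. It has no mass at zero. The residual norm $\rho$ and the solution norm $\eta$ satisfy

$$\rho^2=\int\frac{\lambda^4\,d\nu(s)}{(s+\lambda^2)^2},\qquad \eta^2=\int\frac{s\,d\nu(s)}{(s+\lambda^2)^2}.$$

Hence $\rho'>0>\eta'$ and $\rho\rho'=-\lambda^2\eta\eta'$, and $\rho/\eta$ increases from $0$ to $\infty$. This gives existence and uniqueness of the root. Logarithmic differentiation of $t=\rho/\eta$ gives

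$$d\log t=-(1+\lambda^2/t^2)\,d\log\eta .$$

Now let $\lambda=\lambda(t)$ and $w=w_\lambda$. Writing $r=\widetilde Aw+(r-\widetilde Aw)$, we see that

$$|\langle r,h\rangle|\le\|w\|\,(\|\widetilde A^*h\|+t\|h\|)\quad\text{for all }h.$$

For $h=(\widetilde A\widetilde A^*+\lambda^2I)^{-1}r$ we have $\widetilde A^*h=w$ and $\lambda^2\|h\|=\rho=t\|w\|$, so that

$$\langle r,h\rangle=\|w\|^2+\lambda^2\|h\|^2=\|w\|\,(\|w\|+t\|h\|).$$

Thus $\|w\|=N_t(r)$, and the identity in (8) follows. The inequality follows by inserting the same $h$ in the definition of $N_\tau(r)$. □

The next lemma removes the noise from the problem. Put

$$M_\delta(z)=\sup_{h\neq0}\frac{|v_h(z)|}{\|v_h\|_{H^1(D)}+\delta\|h\|}.$$

**Lemma 2.2** *Under **A1**–**A2**, for all sufficiently small $\delta$ and all $z\in\mathbb C$, we have $\|w_z\|\asymp M_\delta(z)$ and $\|w_z\|\ge C^{-1}$.*

*Proof* By **A2**, the quantities $\|\widetilde A^*h\|+\delta\|h\|$ and $\|Ah\|+\delta\|h\|$ are within a factor 2 of each other. Since $|\langle r_z,h\rangle|=|v_h(z)|/\sqrt{8\pi k}$, (7) yields $N_\delta(r_z)\asymp M_\delta(z)$.

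Next, $N_\delta$ is a norm satisfying $\|r\|/(\|A\|+2\delta)\le N_\delta(r)\le\|r\|/\delta$, and $\|r_z\|$ is independent of $z$. So for small $\delta$ the numbers $N_\delta(r_z)$ and $N_\delta(\widetilde r_z)=\|w_z\|$ are bounded below and differ by at most 1. They are therefore comparable. □

## 3 A Weighted Cauchy–Riemann System

We first recall some potential theory [16]. If $\mu$ is the equilibrium measure of $\overline D$, then

$$g(z)=\int\log|z-t|\,d\mu(t)-\log c .$$

This function is continuous on $\mathbb C$, and positive and harmonic in $D^e$. Its critical points in $D^e$ are isolated, being the zeros of the holomorphic function $\partial g$. Its flux through each regular level set is $2\pi$, so the coarea formula gives

$$\int_{D^e}\phi(g)\,|\nabla g|^2=2\pi\int_0^\infty\phi(t)\,dt\qquad(\phi\ge0).\tag{9}$$

The quantity $M_\delta(z)$ is unchanged when $D$ and $z$ are translated together. In estimating it we may therefore assume that $\int t\,d\mu(t)=0$. Then

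$$g(z)=\log(|z|/c)+O(|z|^{-2}),\qquad z\to\infty.\tag{10}$$

Fix $R$ so that $\overline D$ and the bounded set of sampling points under consideration lie in $\{|z|<R/2\}$. In particular $c\le R/2$. By avoiding countably many values of $R$, we arrange that $J_l(kR)\ne0$ for all $l$. The large-order asymptotics of $J_l$ then give

$$|J_l(kR)|\asymp\frac{(kR/2)^{|l|}}{|l|!},\qquad l\in\mathbb Z.\tag{11}$$

Set $B=\{|z|<R\}$, $U=B\cap D^e$ and $R_n=R\sqrt n$. Until Sect. 4.3, $n$ is an arbitrary sufficiently large integer.

**Lemma 3.1** *There is a zero-free holomorphic function $Q=Q_n$ on $D^e$, with a pole of order $n$ at infinity, such that*

$$|Q|\asymp e^{ng}\ \text{ in }D^e,\qquad |Q|\asymp(R_n/c)^n\ \text{ on }|z|=R_n,\qquad \|1/Q\|_{H^1(U)}\le C\sqrt n.\tag{12}$$

*The unimodular functions $e_n=\overline{Q_n}/Q_n$ tend to zero weak-\* in $L^\infty(U)$.*

*Proof* Choose points $a_j\in D_j$ and integers $n_j$ with sum $n$, such that $\theta_j=n_j-n\mu(\overline{D_j})$ satisfies $|\theta_j|\le1$. The conjugate periods of the harmonic function

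$$ng+\sum_j\theta_j\log|z-a_j|$$

in $D^e$ are integer combinations of the numbers $2\pi n_j$. This function is therefore $\log|Q|$ for a zero-free holomorphic $Q$.

Since $\sum_j\theta_j=0$, the first relation in (12) holds and the pole has order $n$. The second relation follows from (10). Furthermore,

$$Q'/Q=2n\,\partial g+\sum_j\frac{\theta_j}{z-a_j}.$$

Thus $|(1/Q)'|\le C(1+n|\nabla g|)e^{-ng}$, and (9) gives the third relation.

Finally, $\partial e_n=-(Q'/Q)e_n$. If $\phi\in C_c^\infty(U)$ vanishes near the critical points of $g$, integration by parts gives

$$\int e_n\phi=\int e_n\,\partial(\phi\,Q/Q')=O(1/n).$$

Such functions $\phi$ are dense in $L^1(U)$, which proves the last assertion. □

Define the Cauchy transforms

$$Tf(z)=\frac1\pi\int_U\frac{f(t)}{z-t}\,d^2t,\qquad \overline Tf=\overline{T\bar f},$$

so that $\bar\partial Tf=\partial\overline Tf=f$ in $U$. For $1<q<\infty$ they map $L^q(U)$ boundedly into $W^{1,q}(B)$, and so are compact on $L^q(U)$. For $q>2$, the function $Tf$ is continuous on $\mathbb C$, holomorphic outside $\overline U$, and bounded by $C\|f\|_q$. See [3, Chap. 4].

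If $v$ solves the Helmholtz equation in $U$, then $X=v/Q$ and $Y=\bar\partial v/\overline Q$ satisfy

$$\bar\partial X=e_nY,\qquad \partial Y=-\kappa\,\bar e_nX.\tag{13}$$

Both of our bounds come from the integral form of (13).

**Lemma 3.2** *Let $q\in\{3/2,4\}$. For large $n$ and any $b_1,b_2\in L^q(U)$, the system*

$$X=T(e_nY)+b_1,\qquad Y=-\kappa\,\overline T(\bar e_nX)+b_2\tag{14}$$

*has a unique solution in $L^q(U)^2$, and*

$$\|X\|_q+\|Y\|_q\le C(\|b_1\|_q+\|b_2\|_q).$$

*If $q=4$, $b_1=1$ and $b_2=0$, then $X\to1$ uniformly on $\overline U$ as $n\to\infty$.*

*Proof* By Lemma 3.1, $e_nf\to0$ weakly for each $f\in L^q(U)$. As $T$ is compact, the uniformly bounded operators $Te_n$ tend to zero strongly. As $\overline T$ is compact, $Te_n\overline T\to0$ in operator norm. Eliminating $Y$ from (14) gives

$$(I+\kappa\,Te_n\overline T\bar e_n)X=b_1+T(e_nb_2),$$

and a Neumann series proves the first assertion.

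In the special case, this equation shows that $X\to1$ in $L^4(U)$. Also $X-1=T(e_nY)$ is bounded in $W^{1,4}(U)$, which embeds compactly in $C(\overline U)$. Hence the convergence is uniform. □

## 4 The Indicator Outside the Scatterer

### 4.1 An Upper Bound for Herglotz Wave Functions

**Lemma 4.1** *Let $v=v_h$ and $E=\|v\|_{H^1(D)}+s_{n+1}\|h\|$. For large $n$,*

$$\|e^{-ng}v\|_{L^{3/2}(B)}\le C\sqrt n\,E.\tag{15}$$

*If $K\subset U$ is compact and contains no critical point of $g$, then also*

$$|v(z)|\le C\,n^{-1/2}e^{ng(z)}E,\qquad z\in K.\tag{16}$$

*Proof* Since $U$ is Lipschitz, (12) allows us to extend $1/Q$ to a function $\Theta\in H^1(B)$ with $\|\Theta\|_{H^1(B)}\le C\sqrt n$.

Let $f$ be either $v$ or $\partial\bar v$. In both cases $f$ is a Herglotz wave function whose density has norm at most $C\|h\|$. Because $\bar\partial\partial\bar v=-\kappa\bar v$, in both cases we also have

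$$\|f\|_{L^2(D)}+\|\bar\partial f\|_{L^2(D)}\le CE.$$

The Cauchy–Pompeiu formula for $f\Theta\in H^1(B)$ gives, for $z\in U$,

$$\frac{f(z)}{Q(z)}=T\Big(\frac{\bar\partial f}{Q}\Big)(z)+\frac1\pi\int_D\frac{\bar\partial(f\Theta)(t)}{z-t}\,d^2t+\frac1{2\pi i}\int_{\partial B}\frac{f(t)\,dt}{Q(t)(t-z)}.\tag{17}$$

By the Cauchy–Schwarz inequality, $\|\bar\partial(f\Theta)\|_{L^1(D)}\le C\sqrt nE$. Since $1/|z|$ is locally in $L^{3/2}$, the second term has $L^{3/2}(U)$ norm at most $C\sqrt nE$.

For the third term, write $f(t)=\sum_lf_l\,(t/R)^l$ on $\partial B$. By (5),

$$|f_l|\le C\|h\|\,(kR/2)^{|l|}/|l|!.$$

A term with $l<n$ contributes nothing, because its integrand is holomorphic for $|t|\ge R$ and is $O(|t|^{-2})$ at infinity. The terms with $l\ge n$ sum to an entire function, so for them we may move the contour to $|t|=R_n$. On that circle their sum is bounded by $C\|h\|(kR_n/2)^n/n!$, since $R_n/n\to0$. By (12) and (3), the third term is therefore bounded, uniformly in $z\in B$, by

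$$C\|h\|\frac{(kc/2)^n}{n!}\le C\sqrt n\,s_{n+1}\|h\|\le C\sqrt n\,E.$$

Now take (17) for $f=v$, and its complex conjugate for $f=\partial\bar v$. These two equations say that $X=v/Q$ and $Y=\bar\partial v/\overline Q$ solve (14) with $\|b_1\|_{3/2}+\|b_2\|_{3/2}\le C\sqrt nE$. Lemma 3.2 gives

$$\|X\|_{3/2}+\|Y\|_{3/2}\le C\sqrt n\,E.$$

Together with $\|v\|_{H^1(D)}\le E$, this proves (15).

By (13), $|\bar\partial X|=|Y|$ and $|\partial Y|=\kappa|X|$. We apply the interior $W^{1,q}$ estimates for $\bar\partial$ and $\partial$ twice, using the embeddings $W^{1,3/2}\subset L^6$ and $W^{1,6}\subset L^\infty$. This bounds $X$ and $Y$ by $C\sqrt nE$ on any fixed compact subset of $U$. The same argument applies to $\bar v$, so on such a subset

$$|v|+|\nabla v|\le C\sqrt n\,e^{ng}E.$$

Since $\nabla g\ne0$ on $K$, there are $\tau,a>0$ such that, for $z\in K$ and $0\le t\le\tau$, the points $z_t=z-t\nabla g(z)/|\nabla g(z)|$ lie in a fixed compact subset of $U$ and satisfy $g(z_t)\le g(z)-at$. Integration along this segment gives

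$$|v(z)|\le C\sqrt n\,e^{ng(z)}E\Big(e^{-an\tau}+\int_0^\tau e^{-ant}\,dt\Big),$$

and (16) follows. □

### 4.2 A Wave Function That Attains the Bound

**Lemma 4.2** *Let $K\subset D^e\cap\{|z|<R/2\}$ be compact. For large $n$ there is a density $h$ such that*

$$\|v_h\|_{H^1(D)}+s_n\|h\|\le C\sqrt n,\qquad |v_h(z)|\ge C^{-1}e^{ng(z)}\quad(z\in K).$$

*Proof* We construct a solution of the Helmholtz equation in $U$, correct it to a solution in $B$, and truncate its Fourier–Bessel series.

Let $X,Y$ solve (14) with $q=4$, $b_1=1$ and $b_2=0$. The right hand sides of (14) extend $X$ and $Y$ to continuous functions on $\mathbb C$, bounded independently of $n$, with $X$ and $\overline Y$ holomorphic outside $\overline B$. Put $u=QX$. By (13),

$$\bar\partial u=\overline QY,\qquad \partial\bar\partial u=-\kappa u\qquad\text{in }U.$$

Let $\chi=\chi_0(ng)$, where $\chi_0$ is a fixed smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. By (9), $\|\nabla\chi\|_{L^2}\le C\sqrt n$. Extending $\chi u$ by zero to $\overline D$, we have in $B$

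$$(\partial\bar\partial+\kappa)(\chi u)=\partial(u\,\bar\partial\chi)+\partial\chi\,\bar\partial u=:\phi .$$

The support of $\nabla\chi$ lies in $\{1\le ng\le2\}$, where $u$ and $\bar\partial u$ are bounded by $C$. Hence $u\bar\partial\chi$ and $\partial\chi\,\bar\partial u$ have $L^2$ norms at most $C\sqrt n$.

Let $\omega$ be the convolution of $\phi$ with the outgoing fundamental solution of $\partial\bar\partial+\kappa$. The volume potential maps $L^2(B)$ boundedly into $H^2(B)$. For large $n$, the support of $\phi$ stays a fixed distance away from $K\cup\partial B$. Therefore

$$\|\omega\|_{H^1(B)}\le C\sqrt n,\qquad |\omega|+|\nabla\omega|\le C\sqrt n\quad\text{on }K\cup\partial B.\tag{18}$$

The function $v^\circ=\chi u-\omega$ solves the Helmholtz equation in $B$. It equals $-\omega$ in $D$ and $QX-\omega$ on $K$. Since $X\to1$ uniformly and $\min_Kg>0$, for large $n$ we obtain

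$$\|v^\circ\|_{H^1(D)}\le C\sqrt n,\qquad |v^\circ|\ge C^{-1}e^{ng}\quad\text{on }K.\tag{19}$$

Expand $v^\circ=\sum_l\alpha_lJ_l(kr)e^{il\theta}$ in $B$. Both $v^\circ$ and $\bar\partial v^\circ$ are continuous up to $\partial B$, where they equal $QX-\omega$ and $\overline QY-\bar\partial\omega$. For $m\ge0$, the Fourier coefficient of $v^\circ|_{\partial B}$ of index $m$ is $\alpha_mJ_m(kR)$. By (6), that of $\bar\partial v^\circ|_{\partial B}$ of index $-m$ is $-\frac k2\alpha_{-m-1}J_{-m}(kR)$.

The functions $QX$ and $Q\overline Y$ are holomorphic outside $\overline B$, with poles of order at most $n$ at infinity. Their Fourier coefficients on $\partial B$ thus vanish for $m>n$. For $0\le m\le n$, Cauchy's estimate on $|z|=R_n$ bounds these coefficients by

$$C(R_n/c)^n(R/R_n)^m=C(R/c)^n\,n^{(n-m)/2}.$$

Using (11), (18) and $\sqrt n\le(R/c)^n$, we conclude that

$$(|\alpha_m|+|\alpha_{-m-1}|)\,\frac{(kR/2)^m}{m!}\le
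\begin{cases}C(R/c)^n\,n^{(n-m)/2},&0\le m\le n,\\[2pt] C\sqrt n,&m>n.\end{cases}\tag{20}$$

Define $h$ by

$$v_h=\sum_{l=-n-1}^{n}\alpha_lJ_l(kr)e^{il\theta}.$$

By (6) and the second case of (20), the $C^1$ norm of $v^\circ-v_h$ on $\{|z|\le R/2\}$ is at most $C\sqrt n\sum_{m>n}m2^{-m}$, which tends to zero. So (19) also holds for $v_h$.

It remains to bound $\|h\|$. The product of the $j$ largest factors of $n!$ is at least $(n!)^{j/n}\ge(n/e)^j$, so $(n-j)!/n!\le(e/n)^j$. The first case of (20), with $m=n-j$, now gives

$$|\alpha_{n-j}|+|\alpha_{j-n-1}|\le C\frac{n!}{(kc/2)^n}\Big(\frac{ekR}{2\sqrt n}\Big)^j=C\frac{\sqrt n}{s_n}\Big(\frac{ekR}{2\sqrt n}\Big)^j .$$

Summing over $0\le j\le n$ and using (5), we get $\|h\|\le C\sqrt n/s_n$. □

### 4.3 Main Results

From now on $n=n(\delta)$ is given by (3), so that $s_{n+1}<\delta\le s_n$.

**Theorem 4.3** *Assume **A1**–**A2**.*

(a) *Let $K\subset D^e$ be compact and contain no critical point of $g$. There are $C,\delta_0>0$, depending only on $D$, $k$ and $K$, such that for $0<\delta\le\delta_0$*

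$$C^{-1}\,n\,e^{-2ng(z)}\le W(z)\le C\,n\,e^{-2ng(z)},\qquad z\in K.$$

(b) *Uniformly for $z$ in any bounded subset of the plane, and uniformly over all data satisfying **A2**,*

$$\lim_{\delta\to0}\ \frac{\log\log(1/\delta)}{2\log(1/\delta)}\,\log\frac1{W(z)}=g(z).$$

(c) *Let $Z$ be bounded, and let $\ell>0$ not be a critical value of $g$. There is $C=C(D,k,Z,\ell)$ such that, for small $\delta$,*

$$\{z\in Z:g(z)\le\ell-C/n\}\subset\{z\in Z:W(z)\ge ne^{-2n\ell}\}\subset\{z\in Z:g(z)\le\ell+C/n\}.$$

*Proof* Since $s_{n+1}<\delta$, (16) gives $M_\delta\le Cn^{-1/2}e^{ng}$ on $K$. Since $\delta\le s_n$, Lemma 4.2 gives $M_\delta\ge C^{-1}n^{-1/2}e^{ng}$ on $K$. Item (a) now follows from Lemma 2.2.

For (b), it suffices to show that $n^{-1}\log M_\delta\to g$ uniformly. Fix a small $\varepsilon>0$. The interior estimate for the Helmholtz equation bounds $|v_h(z)|$ by a constant $C_\varepsilon$ times the $L^{3/2}$ norm of $v_h$ on $\{|t-z|<\varepsilon\}$. By (15),

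$$M_\delta(z)\le C_\varepsilon\sqrt n\,\exp\Big(n\max_{|t-z|\le\varepsilon}g(t)\Big).$$

In the other direction, Lemma 4.2 allows critical points, so it gives $M_\delta\ge C_\varepsilon^{-1}n^{-1/2}e^{ng}$ at the sampling points where $g\ge\varepsilon$. Where $g<\varepsilon$, Lemma 2.2 gives $M_\delta\ge C^{-1}$. We let $\delta\to0$ and then $\varepsilon\to0$, using the uniform continuity of $g$ on bounded sets.

For (c), choose $0<\varepsilon<\ell$ so that $K=\{|g-\ell|\le\varepsilon\}$ contains no critical point. The inclusions follow from (a) on $Z\cap K$ and from (b) on $Z\setminus K$. □

We turn to the regularization parameters, which are the quantities that GDP-FP computes. Keep the data fixed, and let $\lambda_z(t)$ be the root of (2) when $\delta$ is replaced there by $t$. Thus $\lambda_z(\delta)=\lambda_{\rm GDP}(z)$.

**Theorem 4.4** *Assume **A1**–**A2**, let $K$ be as in Theorem 4.3(a), and let $\delta$ be sufficiently small. Then, uniformly for $z\in K$ and over the data,*

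$$\int_\delta^1\frac{t\,dt}{t^2+\lambda_z(t)^2}=n\,g(z)-\tfrac12\log n+O(1),\tag{21}$$

*and*

$$\lambda_{\rm GDP}(z)\le\delta\,n^{C}.\tag{22}$$

*On compact subsets of $D$, the integral in (21) stays bounded as $\delta\to0$.*

*Proof* By (8), the integral equals $\log\|w_z\|-\log N_1(\widetilde r_z)$, and $N_1(\widetilde r_z)\asymp1$. So (21) follows from Theorem 4.3(a). On a compact subset of $D$ we have $|v_h(z)|\le C\|v_h\|_{H^1(D)}$, and Lemma 2.2 gives the last assertion.

To prove (22), fix an integer $j\ge1$ and put $\tau=s_{n-j}$. We have

$$s_m/s_{m+1}=2\sqrt{m(m+1)}/(kc).$$

For small $\delta$ it follows that $n(\tau)=n-j$ and $\delta\le\tau\le(Cn)^{j+1}\delta$. The data also satisfy **A2** at the level $\tau$. Applying Theorem 4.3(a) at both levels, we get

$$N_\tau(\widetilde r_z)\le Ce^{-jg(z)}N_\delta(\widetilde r_z)$$

for small $\delta$, with $C$ independent of $j$. Choose $j$ so that $Ce^{-jg}\le1/2$ on $K$. The inequality in (8) then forces $\lambda_{\rm GDP}(z)^2\le\delta\tau$, which gives (22). □

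For comparison, the general a priori bound in [6, Eq. (32)] is of order $\sqrt\delta$. At the exterior points covered by (22), the parameter is at most $\delta$ times a power of $\log(1/\delta)$.

## 5 Examples

We give two scatterers for which $g$ is explicit. In both, $k^2$ is assumed not to be a Dirichlet eigenvalue.

**Example 1: A nonconvex obstacle**

Let $D^e$ be the image of $\{|\xi|>1\}$ under $\Psi(\xi)=\xi+\beta\xi^{-2}$, with $1/4<\beta<1/2$. The obstacle has three rounded tips joined by three concave sides. Here $c=1$ and $g(\Psi(\xi))=\log|\xi|$, so

$$W(\Psi(\xi))\asymp n\,|\xi|^{-2n}$$

on compact subsets of $\{|\xi|>1\}$. By Theorem 4.3(c), the threshold $ne^{-2n\ell}$ reproduces the curve $|\xi|=e^\ell$ to within $O(1/n)$. The distance from the boundary point $\Psi(e^{i\theta})$ to this curve is

$$\ell\,|1-2\beta e^{-3i\theta}|+O(\ell^2).$$

For small $\ell$, the limiting contour therefore overshoots the middle of a concave side about $(1+2\beta)/(1-2\beta)$ times as much as it overshoots a tip. For $\beta=0.4$ this factor is 9.

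**Example 2: Two obstacles**

Let $D=\{|z^2-a^2|<b^2\}$ with $0<b<a$, a pair of Cassini ovals. Then $c=b$ and $g(z)=\frac12\log(|z^2-a^2|/b^2)$ in $D^e$. The only critical point is the origin, and Theorem 4.3 gives

$$W(z)\asymp n\Big(\frac{b^2}{|z^2-a^2|}\Big)^n\ \text{ on compact subsets of }D^e\setminus\{0\},\qquad W(0)=(b/a)^{2n+o(n)}.$$

Consider the set $\{W\ge ne^{-2n\ell}\}$ inside a fixed disk containing $\overline D$, for small $\delta$. If $0<\ell<\log(a/b)$, it contains both ovals and misses the imaginary axis, so the obstacles appear separate. If $\ell>\log(a/b)$, it also contains the segment $[-a,a]$, so they merge.

## 6 Conclusions

For planar sound-soft scatterers satisfying **A1**, we determined the exact order of the GDP-regularized Kirsch indicator on compact exterior sets free of critical points of the Green function. As the noise vanishes, the exterior level curves become equipotentials of the scatterer, whatever the admissible perturbation. Apart from the constants, the wavenumber enters only through the integer $n$. The GDP parameters carry the same information through (21).

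The results concern the limit $\delta\to0$ at fixed $k$. The constants are not explicit and $n$ grows slowly, so we make no quantitative prediction at a particular noise level, such as the 5% used in [6]. On $\partial D$ and at the critical points of $g$, we have proved the logarithmic limit of Theorem 4.3(b) but not the exact order.
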